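\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, algorithmic, algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{\Large\bf A sharp exponent for the number of constraints in first-order logarithmic barrier methods with finitely many slack values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}
We study the minimization of a smooth strongly convex function under $m$ smooth convex inequality constraints with a known Slater point. The constraints are accessed only through exact values and gradients of the logarithmic barrier with a slack variable. Regularity constants are fixed and the dimension is arbitrary. For fixed $q\ge1$ and $\eta>0$, we construct a method that uses $q$ slack values and comes within distance $\eps$ of the solution in $O(m^{1/(2q+4)+\eta}\eps^{-1})$ queries, up to logarithmic factors. The exponent $1/(2q+4)$ cannot be lowered. Indeed, with $O(\eps^{-2q-4}\log(1/\eps))$ constraints, every deterministic method that uses at most $q$ slack values in each ball of radius $\eps^4$ needs $\Omega(\eps^{-2})$ queries, which is the unaccelerated rate. For the classical barrier, the usual factor $\sqrt m$ can thus be improved to $m^{1/6+\eta}$, and to no power below $m^{1/6}$. In this case the lower bound also covers randomized methods that receive all derivatives of the barrier.
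\\ \ \\
{\bf Key Words:} Inequality constrained convex optimization; Logarithmic barrier; Slack variable; Acceleration; Oracle lower bound.
\end{minipage}
\end{center}

\section{Introduction}

Convex problems with many inequality constraints are common in statistics, control and engineering design, and the logarithmic barrier is a standard way of handling them. Newton steps are expensive in high dimension, so it is natural to combine the barrier with Nesterov's acceleration \cite{N83}. Starting from the Bregman Lagrangian of Wibisono et al.\ \cite{WWJ}, Liu, Huang, Long and Li \cite{LHLL} did this for the problem
\begin{align}
\min_{x\in\X} f(x),\quad\mbox{s.t. } g_i(x)\le0,\ \ i=1,\dots,m, \label{P}
\end{align}
with $f$ strongly convex. They use the potential
\begin{align}
\Phi_{c,s}(x)=f(x)+\frac1cB_s(x),\qquad B_s(x)=-\sum_{i=1}^m\log(s-g_i(x)), \label{Phi}
\end{align}
where the slack $s\ge0$ enlarges the domain, as in Fazlyab et al.\ \cite{FPPR}. Their estimate of $\|x_k-x^*\|$ for an explicit algorithm \cite[proof of Theorem 4.2]{LHLL} is of order $\sqrt m/k$ when a smoothness constant of $\Phi_{c,s}$ is regarded as fixed. The factor $\sqrt m$ comes from the duality gap $m/c$ of the barrier.

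No such factor is needed when the constraints can be accessed separately. Zhang and Lan \cite{ZL} obtained linear convergence from the full Jacobian; see also Xu \cite{Xu} for a bounded number of constraints. Nesterov's smoothing \cite{N05}, applied to an exact penalty, uses one weighted sum of constraint gradients per step and gives the rate $1/k$ up to factors logarithmic in $m$ and $k$. For matrix-vector oracles, lower bounds were proved by Ouyang and Xu \cite{OX} and by Kornowski and Shamir \cite{KS}, and the latter were nearly matched by Karmarkar et al.\ \cite{KOS}. In these models the method chooses the weights of the constraints. The barrier instead imposes the weights $1/(s-g_i(x))$.

For barrier methods, Vladu \cite{V} gave a gradient-based algorithm whose complexity depends on the dimension. Deza et al.\ \cite{DNT}, using repeated constraints, and Allamigeon et al.\ \cite{ABGJ} proved lower bounds for methods that stay near the central path. To the best of our knowledge, it has not been determined which power of $m$, if any, must accompany a dimension-free $1/k$ rate when only barrier gradients are available.

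We answer this question for smooth, well-conditioned problems (Assumption \ref{a}) and exact oracles. The answer depends on the number $q$ of slack values that the method uses. The contributions are the following.
\begin{itemize}
\item For fixed $q$, we show that $O(k^{q+2}\log k)$ constraints in dimension $O(k)$ force an error $\Omega(k^{-1/2})$ after $k$ queries (Theorem \ref{thm:det}). This holds for every deterministic method that uses at most $q$ slack values in each ball of radius $k^{-2}$. The slack may otherwise change at every step.
\item For one fixed slack value, we extend this bound to randomized methods that receive all derivatives of the barrier, in dimension $O(k^4\log k)$ (Theorem \ref{thm:rand}).
\item For every $\eta>0$, we give a method with $q$ slack values in total whose rate is $m^{1/(2q+4)+\eta}/k$ up to logarithmic factors (Theorem \ref{thm:up}). Hence $1/(2q+4)$ is the infimum of the exponents $a$ for which such methods attain $m^a/k$, up to logarithmic factors, uniformly in $m$ and $k$ (Corollary \ref{cor}).
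\end{itemize}

Section 2 describes the model. Section 3 proves the lower bounds. Section 4 constructs and analyzes the algorithm, and Section 5 contains the conclusions. No estimate from \cite{LHLL} is used.

\section{Preliminaries}

Norms are Euclidean or spectral, $\mathbb B(x,r)$ is the closed ball of radius $r$ about $x$, and $\X=\mathbb B(0,1)\subset\mathbb R^n$. Fix $L\ge4$. We denote by $\mathcal P(m,L)$ the class of problems (\ref{P}), in any dimension, that satisfy the following.

\begin{assumption}\label{a}\normalfont
The functions $f$ and $g_i$ are $C^2$ near $\X$, and
\begin{itemize}
\item[(i)] $I\preceq\nabla^2f\preceq LI$, $0\preceq\nabla^2g_i\preceq LI$, $\|\nabla f\|\le L$ and $\|\nabla g_i\|\le L$ on $\X$;
\item[(ii)] $g_i(0)\le-1/L$ for all $i$, and the solution satisfies $\|x^*\|\le3/4$.
\end{itemize}
\end{assumption}

A \emph{query} is a pair $(x,s)\in\X\times[0,\infty)$. It is \emph{feasible} if $\max_ig_i(x)<s$. The oracle returns $f(x)$ and $\nabla f(x)$ and reports whether the query is feasible. If it is, the oracle also returns $B_s(x)$ and $\nabla B_s(x)$. One query therefore gives the value and gradient of (\ref{Phi}) for every $c$.

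A method knows $n$, $m$, $L$ and the target accuracy. It chooses its queries and its output as arbitrary functions of the earlier answers, and only queries are counted. A deterministic method is a \emph{$(q,\xi)$-method} if, on every problem in $\mathcal P(m,L)$, the queries whose points lie in any one ball of radius $\xi$ carry at most $q$ distinct slack values.

\begin{remark}\normalfont
A deterministic method with $q$ slack values in total is a $(q,\xi)$-method for every $\xi$. The classical barrier corresponds to $q=1$ and $s=0$. A method that changes the slack at every step, as in \cite{LHLL}, is a $(1,\xi)$-method if its query points stay more than $2\xi$ apart.
\end{remark}

We shall use two results on the fast gradient method with errors. Part (i) is due to d'Aspremont \cite[Theorem 2.2]{dA} and part (ii) to Devolder, Glineur and Nesterov \cite{DGN}.

\begin{lemma}\label{lem:fgm}\normalfont
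Let $F$ be convex on a compact convex set $Q$ of diameter at most $\Delta$. In each case below, the fast gradient method evaluates a vector $e(y)$ at $T$ points $y\in Q$ and returns $z\in Q$ with the stated bound. The implied constants are absolute.
\begin{itemize}
\item[(i)] If $\nabla F$ is $H$-Lipschitz and $\|e(y)-\nabla F(y)\|\le\zeta$, then $F(z)-\min_QF=O(H\Delta^2/T^2+\zeta\Delta)$.
\item[(ii)] If each $e(y)$ is the slope of an affine function $\ell$ with $0\le F-\ell\le H\|\cdot-y\|^2+\eta$ on $Q$, then $F(z)-\min_QF=O(H\Delta^2/T^2+T\eta)$.
\end{itemize}
\end{lemma}

\section{Lower Bounds}

In this section $C$ denotes absolute constants. We start from the shifted coordinate functions and the resisting oracle of Nemirovski and Yudin \cite{NY}. These do not suffice by themselves, because a single barrier gradient contains the normals of all constraints. We therefore add \emph{masking constraints}, whose gradients cancel the normals that have not yet been discovered.

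\subsection{A Family of Hard Problems}

Given $k,q\ge1$, put
$$N=2k,\qquad\gamma=\frac1{8N},\qquad\delta=\gamma^2,\qquad\beta_l=\Big(2+\frac lq\Big)\gamma,\qquad b(x)=\|x\|^2-\frac14 .$$
Note that $N\delta=\gamma/8$. For a unit vector $v_0$, let $f(x)=\frac12\|x-v_0\|^2$ and consider the constraints
\begin{align}
g_j(x)=b(x)+\ip{v_j}{x}-j\delta\quad(1\le j\le N),\qquad h_l(x)=b(x)-\beta_l+\psi_l(x)\quad(1\le l\le q). \label{hard}
\end{align}
Each $h_l$ is repeated $M$ times. The remaining $m-N-qM$ constraints are the constant $-1$.

For a given $0<r\le\delta$, we measure $C^2$ functions pointwise by
$$[F]=|F|+r\|\nabla F\|+\tfrac12r^2\|\nabla^2F\|.$$
The product rule and the geometric series give
\begin{align}
[FG]\le[F][G],\qquad\Big[\frac1{a+F}\Big]\le\frac1{|a|-[F]}\quad\mbox{for a constant $a$ with $|a|>[F]$}. \label{jet}
\end{align}

\begin{lemma}\label{lem:hard}\normalfont
Suppose that $\|v_j\|\le1$ for all $j$ and $[\psi_l]\le r^2/2$ on $\X$ for all $l$. Then problem (\ref{hard}) belongs to $\mathcal P(m,4)$. If moreover $v_0,\dots,v_N$ are orthonormal, then $\ip{v_j}{x^*}\le-\gamma/8$ for $1\le j\le N$.
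\end{lemma}
Proof. On $\X$, all Hessians lie between $0$ and $3I$ and all gradients have norm at most $3$. All constraints are at most $-1/4$ at the origin. The constraint $h_1\le0$ gives $b(x^*)\le4\gamma\le1/4$, so $\|x^*\|\le3/4$.

In the orthonormal case let $\bar x=\frac{1+\gamma}2v_0-\gamma\sum_{j=1}^Nv_j$. Then $b(\bar x)=\frac\gamma2+\frac{\gamma^2}4+\frac\gamma8\le\gamma$, so $\bar x$ is feasible, and
$$f(x^*)\le f(\bar x)=\frac{(1-\gamma)^2}8+\frac\gamma{16}\le\frac18-\frac\gamma8 .$$
Since $f(x)+\frac12b(x)=\frac18+\|x-\frac12v_0\|^2$, we obtain $b(x^*)\ge\gamma/4$. Now $g_j(x^*)\le0$ gives $\ip{v_j}{x^*}\le N\delta-\gamma/4=-\gamma/8$. \hfill$\Box$

\medskip
Fix a $C^\infty$ function $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. The next lemma uses the regularization of Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:cut}\normalfont
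For every finite set $E\subset\mathbb R^n$ there is a $C^\infty$ function $\chi$ that equals $1$ on $E$, is supported within distance $r$ of $E$, and satisfies $[\chi]\le C$.
\end{lemma}
Proof. If $E$ is empty, take $\chi=0$. Otherwise let $d$ be the distance to $E$. The function $\omega(y)=2\|y\|^2-d(y)^2$ is $2$-strongly convex. Hence
$$\varphi(x)=\max_y\{d(y)^2-2\|x-y\|^2\}=\omega^*(4x)-2\|x\|^2$$
has a $4$-Lipschitz gradient, where $\omega^*$ is the conjugate of $\omega$. Also $d^2\le\varphi\le2d^2$. Mollification gives a $C^\infty$ function $\tilde\varphi\ge0$ with $|\tilde\varphi-\varphi|\le r^2/4$ and $\|\nabla^2\tilde\varphi\|\le4$, and therefore $\|\nabla\tilde\varphi\|^2\le8\tilde\varphi$. Take $\chi=\kappa(\tilde\varphi/r^2)$. \hfill$\Box$

\subsection{Adaptively Chosen Slack Values}

\begin{thm}\label{thm:det}\normalfont
There is an absolute constant $C_0$ with the following property. Let $k,q\ge1$, $0<\xi\le k^{-2}$, $n\ge3k+2$ and
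$$m\ge(C_0k)^q\,\xi^{-1}\log(2k).$$
For every $(q,\xi)$-method making at most $k$ queries, there is a problem in $\mathcal P(m,4)$ on $\mathbb R^n$ for which the output is at distance at least $1/(128\sqrt k)$ from $x^*$. This remains true if each query also reveals the value of every constraint.
\end{thm}
Proof. By repeating a query, we may assume that exactly $k$ are made. Put $r=\min\{\xi,\delta\}/(16q)$ and $M=\lceil(C_1N)^qr^{-1}\log(2N)\rceil$, where $C_1$ is a large absolute constant. Since $\delta\ge\xi/256$, we have $N+qM\le m$ for a suitable $C_0$.

\emph{Step 1: the construction.} We define problems $P_0,\dots,P_N$ of the form (\ref{hard}). In $P_j$ we have $v_{j+1}=\dots=v_N=0$ and $\psi_l=\psi_l^j$, with $\psi^0_l=0$. Let $(x_t,s_t)$ be the $t$-th query of the method on $P_{t-1}$, and let $x_{k+1}$ be its output on $P_k$. We maintain two properties:
\begin{itemize}
\item[(A)] $[\psi_l^j]\le r^2/2$ on $\X$, so that $P_j\in\mathcal P(m,4)$;
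\item[(B)] $P_j$ and $P_{j-1}$ give the same answer to $(x_t,s_t)$ for all $t\le\min\{j-1,k\}$.
\end{itemize}
By (B) and induction, $(x_t,s_t)$ is the $t$-th query on every $P_j$ with $j\ge t-1$, and $x_{k+1}$ is the output on every $P_j$ with $j\ge k$.

Given $P_{j-1}$, choose a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to all $x_t$ with $t\le\min\{j,k+1\}$. For each $s$, let $E_{j,s}$ be the set of points $x_t$ such that $t\le\min\{j-1,k\}$, $s_t=s$, and the query is feasible for $P_{j-1}$. Let $\chi_{j,s}$ be its cutoff from Lemma \ref{lem:cut}, and put
$$u_{j,s}=s-b+j\delta,\qquad d_l=\beta_l-j\delta-\psi_l^{j-1}.$$
A point of $E_{j,s}$ is orthogonal to $v_{j-1}$ and satisfies $g_{j-1}<s$, so $u_{j,s}>\delta$ there. Since $3r\le\delta/4$, it follows from (\ref{jet}) that
\begin{align}
u_{j,s}\ge\delta/2\quad\mbox{and}\quad[\chi_{j,s}/u_{j,s}]\le C/u_{j,s}\qquad\mbox{on }\X\cap\operatorname{supp}\chi_{j,s}. \label{supp}
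\end{align}
We define
\begin{align}
w_{j,l}=-\prod_{l'\ne l}\frac{d_{l'}}{d_{l'}-d_l}\ \prod_s\Big(1+d_l\frac{\chi_{j,s}}{u_{j,s}}\Big),\qquad
\psi_l^j(x)=\psi_l^{j-1}(x)+\frac rM\,w_{j,l}(x)\sin\frac{\ip{v_j}{x}}r . \label{mask}
\end{align}
For $x\in\X$, let $\Sigma(x)$ be the set of slack values of the queries $t\le\min\{j-1,k\}$ with $x_t\in\mathbb B(x,r)$. These queries are made on $P_{j-1}$, so $|\Sigma(x)|\le q$. Near $x$, the factors in (\ref{mask}) with $s\notin\Sigma(x)$ equal $1$.

\emph{Step 2: proof of (A).} By (A) for $j-1$, by (\ref{jet}) and by $r^2\le\gamma/(2q)$, we have $[d_l]\le4\gamma$ and $[1/(d_{l'}-d_l)]\le2q/(\gamma|l'-l|)$. Hence
$$\Big[\prod_{l'\ne l}\frac{d_{l'}}{d_{l'}-d_l}\Big]\le\frac{(8q)^{q-1}}{(l-1)!\,(q-l)!}\le(16e)^q .$$
The same bound held at the earlier steps. Together with (\ref{supp}), it gives for $i\le j$
$$[w_{i,l}](x)\le C^q\Big(1+\sum_{s\in\Sigma(x):\ u_{i,s}(x)\ge\delta/2}\Big(\frac\gamma{u_{i,s}(x)}\Big)^q\Big).$$
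For fixed $s$ and $x$, the numbers $u_{i,s}(x)$ form an arithmetic progression with difference $\delta$. The $\nu$-th of those that are at least $\delta/2$ therefore satisfies $\gamma/u_{i,s}(x)\le16N/\nu$. The sine factor in (\ref{mask}) has $[\,\cdot\,]\le3$. Summing over $i\le j$, we get
$$[\psi_l^j]\le\frac{3r}M\,C^q\big(N+q(16N)^q(1+\log N)\big)\le\frac{r^2}2$$
if $C_1$ is large enough.

\emph{Step 3: proof of (B).} Let $t\le\min\{j-1,k\}$. Since $x_t\perp v_j$, passing from $P_{j-1}$ to $P_j$ changes no constraint value at $x_t$. It remains to compare the gradients when the query is feasible. Evaluate all functions at $x_t$ and write $u=u_{j,s_t}$. Then $s_t-g_j=u$ and $s_t-h_l=u+d_l$. The gradient of $g_j$ changes by $v_j$, and that of each copy of $h_l$ changes by $w_{j,l}v_j/M$. Thus $\nabla B_{s_t}(x_t)$ changes by
\begin{align}
\Big(\frac1u+\sum_{l=1}^q\frac{w_{j,l}}{u+d_l}\Big)v_j. \label{change}
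\end{align}
The polynomial $\pi(z)=\prod_s(1+z\chi_{j,s}/u_{j,s})$ has degree at most $q$ and contains the factor $1+z/u$. So $\pi(z)/(u+z)$ is a polynomial of degree less than $q$. Lagrange interpolation at $d_1,\dots,d_q$, evaluated at $z=0$, gives
$$\frac1u=\sum_{l=1}^q\frac{\pi(d_l)}{u+d_l}\prod_{l'\ne l}\frac{d_{l'}}{d_{l'}-d_l}.$$
Hence (\ref{change}) vanishes.

Finally, the output $x_{k+1}$ on $P_N$ is orthogonal to $v_{k+1},\dots,v_{2k}$. Lemma \ref{lem:hard} yields $\|x_{k+1}-x^*\|\ge\sqrt k\,\gamma/8=1/(128\sqrt k)$. \hfill$\Box$

\begin{remark}\normalfont
Any deterministic method becomes a $(q,\xi)$-method if it is stopped before its first violating query. So, for $m$ and $n$ as above, every deterministic method has a problem on which it either uses more than $q$ slack values in one ball of radius $\xi$ or has error at least $1/(128\sqrt k)$. This includes the explicit recursion analyzed in \cite[Section 4.2]{LHLL}, with any parameters fixed in advance.
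\end{remark}

\subsection{Randomized Methods with a Fixed Slack}

When the slack is fixed, the cancellation can be arranged on open sets and independently of the method. We then use the standard random rotation argument; see Woodworth and Srebro \cite{WS}.

\begin{thm}\label{thm:rand}\normalfont
There is an absolute constant $C_0$ with the following property. Let $s\ge0$, $k\ge1$, $m\ge C_0k^3\log(2k)$ and $n\ge C_0k^4\log(2k)$. Consider a randomized method that makes at most $k$ queries, all with slack $s$, and also receives all derivatives of $f$ and, at feasible queries, of $B_s$. There is a problem in $\mathcal P(m,4)$ on $\mathbb R^n$ with $C^\infty$ data on which its error is at least $1/(256\sqrt k)$ with probability at least $1/2$.
\end{thm}
Proof. In (\ref{hard}) take $q=1$, $r=\delta$ and orthonormal $v_0,\dots,v_N$. Write $y_j=\ip{v_j}{x}$, $u_j=s-b+j\delta$ and $u=s-b+\beta_1$, and define
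$$\Theta_j=-\Big(1-\kappa\Big(\frac{u_j}\delta\Big)\Big)\,\kappa\Big(\frac{32y_j^2}{\delta^2}\Big)\log\Big(1-\frac{y_j}{u_j}\Big),\qquad\Theta=\sum_{j=1}^N\Theta_j,\qquad\psi_1=-u\,(e^{\Theta/M}-1).$$
On the support of $\Theta_j$ we have $u_j\ge\delta/4$ and $|y_j|\le\delta/8$. Hence, in $\X$, $[\Theta_j]\le C\delta/u_j$ and $[u]\le u_j+4\gamma$ there. Summing along the progression $u_j$ gives $[\Theta]\le C\log(2N)$ and $[u][\Theta]\le C\gamma\log(2N)$. For $M=\lceil C_1N^3\log(2N)\rceil$ with $C_1$ large, we get $[\psi_1]\le2[u][\Theta]/M\le\delta^2/2$, so Lemma \ref{lem:hard} applies. Since $s-h_1=ue^{\Theta/M}$,
\begin{align}
B_s=-M\log u-\sum_{j=1}^N\big(\Theta_j+\log(u_j-y_j)\big)+\mbox{const}. \label{Bs}
\end{align}

Suppose that $|y_i(x)|<\delta/12$ for all $i\ge j$. If $u(x)\le0$, or if $g_i(x)\ge s$ for some $i\le j$, the query at $x$ is infeasible. Otherwise $u_j>y_j>-\delta/12$, so $u_i>11\delta/12$ for $i>j$. The query is then feasible, and near $x$ each summand of (\ref{Bs}) with $i>j$ equals $\log u_i$. In both cases the answer is given by a rule that involves only $v_0,\dots,v_j$.

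Fix $v_0$ and the random bits of the method, and let $v_1,\dots,v_N$ be a uniformly random orthonormal system in $v_0^\perp$. We may assume that $k$ queries are made and, by projection, that the output $x_{k+1}$ lies in $\X$. Consider the run in which the $j$-th query is always answered by the above rule. In this run $x_j$ depends only on $v_0,\dots,v_{j-1}$. Concentration on the sphere gives
$$\Pr\big(|\ip{v_i}{x_j}|\ge\delta/12\big)\le2\exp\big(-(n-N)\delta^2/288\big)\qquad(i\ge j).$$
With probability at least $1/2$, none of these at most $N^2$ events occurs. The run then coincides with the true one, and the error is at least $\sqrt k(\gamma/8-\delta/12)\ge1/(256\sqrt k)$. Averaging over the random bits and then selecting $v_1,\dots,v_N$ proves the claim. \hfill$\Box$

\section{Accelerated Algorithms}

We now show that the exponent in Section 3 can be approached. The idea is that finite differences of the barrier along rays towards the Slater point suppress the contribution of distant constraints. They produce smooth approximations of the problem, but with biased gradients. We use these only to approximate proximal points, while the outer accelerated loop receives accurate gradients.

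Fix integers $p,q\ge1$. In this section $C$ and the constants in $O(\cdot)$ depend only on $L,p,q$. Put $u_i=-g_i$ and $K=\{x\in\X:u_i(x)>0\mbox{ for all }i\}$, and define $\Lambda,\Gamma,c_0$ by
$$\Lambda=3L,\qquad\Gamma=2L(\Lambda+2)+1,\qquad(2c_0)^{-q}=\Gamma+1+2^p(4L)^q .$$

\subsection{Radial Extension of a Barrier}

We first extend a barrier to a Lipschitz function on $\X$. Searching along rays from a Slater point is also the basis of Renegar's method \cite{R}.

Let $U(x)=\sum_i\phi_i(u_i(x))$ on $K$, where $\phi_i\in C^2(0,\infty)$ has \emph{weight} $\lambda_i=-\phi_i'>0$. We say that $U$ has \emph{scale} $\tau\in(0,1]$ if
\begin{align}
0\le-u\lambda_i'(u)\le(p+q)\lambda_i(u),\qquad\lambda_i(c_0\tau)>\Gamma,\qquad\sum_i\lambda_i\Big(\frac1{2L}\Big)\le1,\qquad|U(0)|\le1. \label{scale}
\end{align}
For such $U$, define
$$W(x)=\sum_i\lambda_i(u_i(x)),\qquad D(x)=\ip{\nabla U(x)}{x}-U(x),\qquad F_U(y)=\inf_{a\ge1,\ y/a\in K}\{aU(y/a)+\Lambda(a-1)\}.$$
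The function $U$ is convex and $\nabla D(x)=\nabla^2U(x)x$. So $D$ is nondecreasing along rays, and $D\ge-1$.

\begin{lemma}\label{lem:ext}\normalfont
Let $U$ have scale $\tau$.
\begin{itemize}
\item[(i)] $W\le2L(D+1)+1$ on $K$. If $D(w)\le\Lambda+1$, then $W(w)\le\Gamma$, and every $x\in\X$ within distance $c_0\tau/(2L)$ of $w$ lies in $K$ and satisfies $\|\nabla^2U(x)\|\le C/\tau$.
\item[(ii)] For $y\in\X$ there is a largest $\theta=\theta(y)\in[0,1]$ with $\theta y\in K$ and $D(\theta y)\le\Lambda$. It is at least $1/(2L^2)$, and $D(\theta(y)y)=\Lambda$ if $\theta(y)<1$. The infimum defining $F_U(y)$ is attained at $a=1/\theta(y)$.
\item[(iii)] $F_U$ is convex and $C$-Lipschitz on $\X$, and $\nabla F_U(y)=\nabla U(\theta(y)y)$ is $(C/\tau)$-Lipschitz.
\end{itemize}
\end{lemma}
Proof. (i) Convexity gives $\ip{\nabla g_i(x)}{x}\ge u_i(0)-u_i(x)$. Therefore
$$D(x)+U(0)\ge\sum_i\int_{u_i(x)}^{u_i(0)}\big(\lambda_i(u_i(x))-\lambda_i(t)\big)\,dt\ge\frac1{2L}\sum_i\Big(\lambda_i(u_i(x))-\lambda_i\Big(\frac1{2L}\Big)\Big).$$
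For the second inequality, each integral is nonnegative, and its range contains $[\frac1{2L},\frac1L]$ when $u_i(x)\le\frac1{2L}$. This proves the bound on $W$.

If $D(w)\le\Lambda+1$, then $W(w)\le\Gamma$, so $u_i(w)\ge c_0\tau$ for all $i$. For $x$ as stated, $u_i(x)\ge u_i(w)/2$, and (\ref{scale}) gives $W(x)\le2^{p+q}\Gamma$. The Hessian bound now follows from
\begin{align}
\nabla^2U=\sum_i\lambda_i(u_i)\nabla^2g_i+\sum_i|\lambda_i'(u_i)|\,\nabla g_i\nabla g_i^T. \label{hess}
\end{align}

(ii) On $\mathbb B(0,1/(2L^2))$ we have $u_i\ge1/(2L)$, so $\|\nabla U\|\le L$ and $D\le2$. The claims about $\theta(y)$ follow from this, part (i) and continuity. The last claim holds because the derivative of the minimized expression with respect to $a$ is $\Lambda-D(y/a)$.

(iii) Let $a=1/\theta(y)$, $w=y/a$ and $\ell_y(x)=\ip{\nabla U(w)}{x}-D(w)$. Convexity gives $a'U(x/a')\ge\ip{\nabla U(w)}{x}-a'D(w)$ for all admissible $a'\ge1$. Since $D(w)\le\Lambda$, it follows that $F_U\ge\ell_y$. Taking $a'=a$ and using (i) together with $(a-1)(\Lambda-D(w))=0$, we obtain
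$$0\le F_U(x)-\ell_y(x)\le C\|x-y\|^2/\tau\qquad\mbox{for }\|x-y\|\le c_0\tau/(2L).$$
Thus $F_U=\sup_y\ell_y$ is convex and $L\Gamma$-Lipschitz. The Lipschitz bound extends the last display to all $x\in\X$, with a larger $C$. For a convex function this implies the stated smoothness. \hfill$\Box$

\medskip
Let $0<\eps\le1/2$ and $\tau_0=\eps^2m^{-1/q}/(8\Gamma)$, and take any slack values $0=s_1<\dots<s_q\le c_0\tau_0$. Define
$$B(x)=\tau_0^q\sum_{j=1}^q\frac{B_{s_j}(x)-B_{s_j}(0)}{\prod_{j'\ne j}(s_{j'}-s_j)},\qquad\lambda(u)=\frac{\tau_0^q}{\prod_{j=1}^q(u+s_j)},\qquad\Psi=f+F_B .$$
By partial fractions, all weights of $B$ equal $\lambda$. It follows that $B$ has scale $\tau_0$. Its value and gradient cost $O(1)$ queries. By Lemma \ref{lem:ext}, bisection for $\theta(y)$ computes $\nabla\Psi(y)$ to accuracy $\eta\le1$ in $O(\log(2/(\tau_0\eta)))$ queries.

\begin{lemma}\label{lem:gap}\normalfont
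The minimizer $\hat x$ of $\Psi$ on $\X$ satisfies $\|\hat x-x^*\|\le\eps/2$.
\end{lemma}
Proof. We have $B\ge-L$ on $K$, because $B(0)=0$ and $\|\nabla B(0)\|\le L$. With $a=1/\theta(y)$ and $w=y/a$,
$$\Psi(y)-\Psi(w)=f(y)-f(w)+(a-1)(B(w)+\Lambda)\ge(a-1)L .$$
Hence $\theta(\hat x)=1$. So $\hat x\in K$, and the numbers $\hat\lambda_i=\lambda(u_i(\hat x))$ have sum at most $\Gamma$. The optimality condition at $\hat x$, the bound $u\le\tau_0\lambda(u)^{-1/q}$ and H\"older's inequality give
$$\tfrac12\|\hat x-x^*\|^2\le f(\hat x)-f(x^*)\le\sum_i\hat\lambda_i\ip{\nabla g_i(\hat x)}{x^*-\hat x}\le\sum_i\hat\lambda_iu_i(\hat x)\le\tau_0m^{1/q}\Gamma=\frac{\eps^2}8 .$$
This proves the lemma. \hfill$\Box$

\subsection{Smoothing by Radial Differences}

\begin{lemma}\label{lem:smooth}\normalfont
There is $c_1>0$, depending only on $L,p,q$, with the following property. Let $\tau>0$ satisfy
$$\vartheta:=\tau m^{1/p}\le\eps^2,\qquad\zeta:=\eps+\tau(\tau/\tau_0)^q\le c_1 .$$
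Then there is a convex function $F$ on $\X$ with $(C/\tau)$-Lipschitz gradient and $0\le F-F_B\le C\vartheta$. At every $y\in\mathbb B(x^*,11\eps)$, its gradient can be computed to accuracy $C\zeta$ from $O(\log(2/\tau_0))$ queries with slack values $s_1,\dots,s_q$.
\end{lemma}
Proof. If $\tau\le\tau_0$, take $F=F_B$. Assume now that $\tau>\tau_0$. Throughout, $c_1$ is taken sufficiently small.

\emph{Step 1: definition of $F$.} For $u>0$ and $\alpha\in[\frac1{4L},L]$, put
$$\sigma(u,\alpha)=\Big(\frac\tau{\tau_0}\Big)^q\sum_{l=0}^p(-1)^l\binom pl\lambda(u+l\tau\alpha)
=\Big(\frac\tau{\tau_0}\Big)^q(\tau\alpha)^p\int_{[0,1]^p}(-1)^p\lambda^{(p)}\Big(u+\tau\alpha\sum_{j=1}^pt_j\Big)dt .$$
The function $(-1)^j\lambda^{(j)}$ is $\tau_0^q$ times a sum of products of $q+j$ factors of the form $1/(u+s_i)$. The integral representation therefore gives
\begin{align}
0<\sigma\le C(\tau/u)^{p+q},\qquad0\le-u\,\partial_u\sigma\le(p+q)\sigma,\qquad|\partial_\alpha\sigma|\le C\sigma . \label{sigma}
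\end{align}
Separating the term $l=0$ in the sum gives $\sigma(c_0\tau,\alpha)\ge(2c_0)^{-q}-2^p(4L)^q>\Gamma$.

Call an index $i$ \emph{near} if $u_i(x^*)\le\frac1{2L}$, and \emph{far} otherwise. For near $i$ let $\alpha_i=\ip{\nabla g_i(x^*)}{x^*}$, which lies in $[\frac1{2L},L]$ by convexity. For far $i$ let $\alpha_i=1$. These numbers are used only in the analysis. Define
$$S(x)=\sum_i\int_{u_i(x)}^\infty\sigma(t,\alpha_i)\,dt,\qquad U=B+S,\qquad F=F_U .$$
For $x\in K$ we have $u_i((1-\vartheta)x)\ge\vartheta/L$. Hence (\ref{sigma}) yields
\begin{align}
S((1-\vartheta)x)\le C\tau\quad(x\in K),\qquad\sum_i\big(\lambda(\eps)+\sigma(\eps,\alpha_i)\big)\le C\eps . \label{small}
\end{align}
Thus $U$ has scale $\tau$, and Lemma \ref{lem:ext} gives the convexity and smoothness of $F$. Clearly $F\ge F_B$. Let $a\le2L^2$ attain $F_B(y)$, and put $a'=a/(1-\vartheta)$. Since $B$ is convex and $B(0)=0$, we have $a'B(y/a')\le aB(y/a)$. Testing $F(y)$ with $a'$ and using (\ref{small}), we get $F(y)\le F_B(y)+C\vartheta$.

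\emph{Step 2: an estimate of $\nabla S$.} From now on $W$, $D$ and $\theta(\cdot)$ refer to $U$. Let $\|y-x^*\|\le11\eps$ and $\theta_0=1-12L^2\eps$. By concavity, all $u_i$ are at least $\eps$ on the segment $[0,\theta_0y]$, so (\ref{small}) gives $D(\theta_0y)\le2$.

Consider a point $x=\theta y\in K$ with $\theta_0\le\theta\le1$. Then $\|x-x^*\|\le C\eps$. So far indices satisfy $u_i(x)\ge\frac1{4L}$, and near indices satisfy
\begin{align}
\alpha_i(x):=\ip{\nabla g_i(x)}{x}=\alpha_i+O(\eps)\in\Big[\frac1{4L},L\Big]. \label{alpha}
\end{align}
The vector
$$G(x)=\Big(\frac\tau{\tau_0}\Big)^q\sum_{l=0}^p(-1)^l\binom pl\nabla B((1-l\tau)x)$$
costs $O(1)$ queries. We compare it with $\nabla S(x)$, one index at a time.

For near $i$ and $1\le l\le p$, the numbers $u_i((1-l\tau)x)$ and $u_i(x)+l\tau\alpha_i(x)$ differ by $O(\tau^2)$, and both exceed $u_i(x)+\tau/(8L)$. Between them $|\lambda'|\le C\lambda(u_i(x))/\tau$. Also $\nabla g_i((1-l\tau)x)=\nabla g_i(x)+O(\tau)$. So the contribution of $i$ to $G(x)$ is
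$$\sigma(u_i(x),\alpha_i(x))\nabla g_i(x)+O\big(\tau(\tau/\tau_0)^q\lambda(u_i(x))\big).$$
By (\ref{sigma}) and (\ref{alpha}), replacing $\alpha_i(x)$ with $\alpha_i$ adds an error $O(\eps\,\sigma(u_i(x),\alpha_i))$.

For far $i$, the contributions to $G(x)$ and to $\nabla S(x)$ are both $O(\tau(\tau/\tau_0)^q\lambda(u_i(x)))$. This is because the coefficients $(-1)^l\binom pl$ sum to zero and $|\lambda'|\le C\lambda$ on $[\frac1{8L},\infty)$. Summing over $i$ gives
\begin{align}
\|G(x)-\nabla S(x)\|\le C\zeta W(x). \label{G}
\end{align}
By convexity and (\ref{small}), $0\le S(x)\le S((1-\vartheta)x)+\vartheta\ip{\nabla S(x)}{x}\le C\vartheta(1+W(x))$. By Lemma \ref{lem:ext}(i), the computable number $\tilde D(x)=\ip{\nabla B(x)+G(x)}{x}-B(x)$ therefore satisfies
\begin{align}
|\tilde D(x)-D(x)|\le C\zeta\,(2+D(x)). \label{D}
\end{align}

\emph{Step 3: bisection.} Accept $\theta\in[\theta_0,1]$ if $\theta y\in K$ and $\tilde D(\theta y)\le\Lambda$, and reject it otherwise. By (\ref{D}), an accepted value has $D(\theta y)\le\Lambda+C\zeta$. A rejected value with $\theta y\in K$ has $D(\theta y)\ge\Lambda-C\zeta$. In particular $\theta_0$ is accepted.

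If $1$ is accepted, put $\bar\theta=1$. Otherwise $O(\log(2/\tau_0))$ bisection steps give an accepted $\bar\theta$ within $\tau\zeta$ of a rejected value, and Lemma \ref{lem:ext}(i) then shows that $D(\bar\theta y)\ge\Lambda-C\zeta$. Let $w=\theta(y)y$. If $\bar\theta>\theta(y)$, then $\Lambda=D(w)\le D(\bar\theta y)\le\Lambda+C\zeta$. If $\bar\theta<\theta(y)$, then $\Lambda-C\zeta\le D(\bar\theta y)\le D(w)\le\Lambda$. In all cases $|D(\bar\theta y)-D(w)|\le C\zeta$.

On the segment between $\bar\theta y$ and $w$ we have $W\le\Gamma$. There, the first sum in (\ref{hess}) and the far terms of the second sum are positive semidefinite and have norm $O(1)$. Applying (\ref{alpha}) to the near terms gives
$$\|\nabla^2U(x)x\|\le C+C\ip{\nabla^2U(x)x}{x}=C+C\ip{\nabla D(x)}{x}.$$
Integrating along the ray, over an interval of $\theta$ of length $O(\eps)$, we obtain $\|\nabla U(\bar\theta y)-\nabla U(w)\|\le C\zeta$. By (\ref{G}), the vector $\nabla B(\bar\theta y)+G(\bar\theta y)$ is within $C\zeta$ of $\nabla U(w)=\nabla F(y)$. \hfill$\Box$

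\subsection{The Accelerated Method and Its Complexity}

Let $\prox_\mu(y)$ be the minimizer of $\Psi+\frac\mu2\|\cdot-y\|^2$ on $\X$. With a large constant $C_2=C_2(L,p,q)$, to be chosen last, set
\begin{align}
J=\lceil C_2\log(2m/\eps)\rceil,\qquad R=J^6m^{1/(q+2)},\qquad\nu=\frac{\eps\sqrt R}{J^2},\qquad\mu_j=2^jR^2 . \label{par}
\end{align}
Algorithm 1 halves a bound on the distance to $x^*$. Its outer loop is an inexact accelerated proximal point method (cf.\ G\"uler \cite{G}). Its inner loop uses the recursive regularization of Allen-Zhu \cite{AZ}.

\begin{algorithm}
\caption{One stage of the accelerated barrier method}
\begin{algorithmic}
\STATE \textbf{Initialization:} A point $x^0\in\X$ with $\|x^0-x^*\|\le2\eps$, and the parameters (\ref{par}).
\STATE Run $O(R)$ steps of the method of Lemma \ref{lem:fgm}(ii) on $Q=\mathbb B(x^0,3\eps)$ with $H=\mu_0$, computing $e(y)$ as follows.
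\STATE \quad\textbf{Step 1:} Set $y_0=y$.
\STATE \quad\textbf{Step 2:} For $j=0,\dots,J$, find $x_j$ within $\nu/\mu_j$ of $\prox_{\mu_j}(y_j)$ and set $y_{j+1}=(y_j+x_j)/2$.
\STATE \quad\textbf{Step 3:} Let $e(y)$ approximate $\nabla\Psi(x_J)$ to accuracy $\eps/(RJ^2)$.
\STATE \textbf{Return} the output of the fast gradient method.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:up}\normalfont
Let $p,q,m\ge1$ be integers and $0<\eps\le1/2$. There is a deterministic method that uses at most $q$ slack values in total and, for every problem in $\mathcal P(m,L)$, returns a point of $\X$ within distance $\eps$ of $x^*$ after at most
$$C\min\Big\{m^{\frac1{2q+4}+\frac1{2p}}\,\eps^{-1}\log^8\frac{2m}\eps,\ \ \eps^{-2}\log\frac{2m}\eps\Big\}$$
queries, where $C=C(L,p,q)$. For $q=1$ it uses only $s=0$.
\end{thm}
Proof. \emph{Step 1: the unaccelerated bound.} Apply the projected gradient method to $\Psi$ on $\X$, with step sizes $1/(t+1)$, $t\ge1$, and gradient accuracy $\eps^2/16$. The function $\Psi$ is $1$-strongly convex and $C$-Lipschitz. So the distances $d_t$ of the iterates to $\hat x$ satisfy
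$$t(t+1)d_{t+1}^2\le(t-1)t\,d_t^2+t\eps^2/4+C .$$
Summation gives $d_{T+1}^2\le\eps^2/8+C/T$. With Lemma \ref{lem:gap}, this proves the second bound.

For the first bound it suffices to treat one stage, in which a point $x^0\in\X$ within $2\eps$ of $x^*$ is given. Indeed, we can start at $0$ and run stages with accuracies $\frac12,\frac14,\dots$, whose costs sum geometrically. The slack values chosen for the last stage are admissible for all earlier ones.

If $\eps J^3\sqrt R>1$, the unaccelerated bound is $O(J^4\sqrt R/\eps)$, which is sufficient. We may therefore assume that $\eps J^3\sqrt R\le1$. Then
\begin{align}
\eps\le\nu/J,\qquad\eps^2R\le\nu/J,\qquad\nu\le1 . \label{ineq}
\end{align}
For $C_2$ large, the ball $Q'=\mathbb B(x^0,9\eps)\subset\mathbb B(x^*,11\eps)$ lies in the interior of $\X$.

\emph{Step 2: approximate proximal points.} Let $\mu_0\le\mu\le\mu_J$ and suppose that $\prox_\mu(y)\in Q'$. We claim that a point within $\nu/\mu$ of it can be found in $O(J^2m^{1/(2p)}/\nu)$ queries.

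Take $\vartheta=c_2\nu^2/\mu$, with a small constant $c_2\le1$, and $\tau=\vartheta m^{-1/p}$. Then $\tau\le\vartheta\le\eps^2/R$. Since $m\le R^{q+2}$, (\ref{ineq}) gives
\begin{align}
\zeta=\eps+\tau(\tau/\tau_0)^q\le\eps+C\eps^2mR^{-q-1}\le\eps+C\eps^2R\le C\nu/J . \label{zeta}
\end{align}
So Lemma \ref{lem:smooth} applies when $C_2$ is large. Let $z$ minimize $f+F+\frac\mu2\|\cdot-y\|^2$ on $Q'$. Strong convexity gives $\frac\mu2\|z-\prox_\mu(y)\|^2\le C\vartheta$, so this distance is at most $\nu/(2\mu)$ when $c_2$ is small.

Suppose that we know $x\in Q'$ with $\|x-z\|\le\Delta$, where $\Delta>\nu/(2\mu)$. Apply Lemma \ref{lem:fgm}(i) on $Q'\cap\mathbb B(x,\Delta)$. The smoothness constant is $O(\mu m^{1/p}/\nu^2)$, and by (\ref{zeta}) the gradient error is $O(\mu\Delta/J)$. For $C_2$ large, $O(m^{1/(2p)}/\nu)$ steps reduce the objective gap to $\mu\Delta^2/8$, which halves $\Delta$. Starting from $x^0$ and $\Delta=9\eps$, we reach $\Delta\le\nu/(2\mu)$ after $O(J)$ halvings. Each gradient costs $O(J)$ queries, and the claim follows.

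\emph{Step 3: the inner loop.} Let $y\in Q$, $z_j=\prox_{\mu_j}(y_j)$ and $e_j=\mu_j(y_j-z_j)$. The optimality condition shows that $z_j=\prox_{\mu_{j+1}}((y_j+z_j)/2)$. Moreover, $y_{j+1}$ is within $\nu/\mu_{j+1}$ of $(y_j+z_j)/2$. The maps $\prox_\mu$ and $I-\prox_\mu$ are nonexpansive, so
$$\|z_{j+1}-z_j\|\le\nu/\mu_{j+1},\qquad\|e_{j+1}-e_j\|\le\nu .$$
Hence $\|z_j-z_0\|\le\nu/\mu_0\le\eps$. Also $\|\hat x-x^0\|\le5\eps/2$ and $\|z_0-\hat x\|\le\|y-\hat x\|\le11\eps/2$. By induction every $z_j$ lies in $Q'$, so Step 2 applies throughout. Since $z_J$ is interior to $\X$, we have $e_J=\nabla\Psi(z_J)$. Furthermore,
\begin{align}
\|e_J-\mu_0(y-z_J)\|\le(J+1)\nu . \label{res}
\end{align}
By Lemma \ref{lem:ext}(iii), $\|\nabla\Psi(x_J)-e_J\|\le C\nu/(\tau_0\mu_J)\le\eps/(RJ^2)$ for $C_2$ large. Thus $\|e(y)-e_J\|\le2\eps/(RJ^2)$.

\emph{Step 4: the outer loop.} Let $\bar\Psi(x)=\min_{z\in\X}\{\Psi(z)+\frac{\mu_0}2\|z-x\|^2\}$ and
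$$\ell(x)=\Psi(z_J)+\ip{e_J}{x-z_J}-\frac{\|e_J\|^2}{2\mu_0}.$$
Linearizing $\Psi$ at $z_J$ gives $\ell\le\bar\Psi$. Testing with $z=z_J$ and using (\ref{res}) gives
$$\bar\Psi(x)-\ell(x)\le\frac{\mu_0}2\Big\|x-z_J-\frac{e_J}{\mu_0}\Big\|^2\le\mu_0\|x-y\|^2+\frac{4\eps^2}{RJ^2}.$$
Replacing the slope $e_J$ by $e(y)$, with the value at $y$ fixed, changes $\ell$ on $Q$ by $O(\eps^2/(RJ^2))$. After lowering it by this amount, we can apply Lemma \ref{lem:fgm}(ii) to $\bar\Psi$ with $H=R^2$ and $\eta=O(\eps^2/(RJ^2))$. After $T=\lceil C_3R\rceil$ steps the gap is $O(\eps^2/C_3^2+C_3\eps^2/J^2)$. This is at most $\eps^2/16$ if we take first $C_3$ and then $C_2$ large.

The minimizer of $\bar\Psi$ is $\hat x\in Q$, and $\bar\Psi(x)-\bar\Psi(\hat x)\ge\frac14\|x-\hat x\|^2$. So the output is within $\eps/2$ of $\hat x$, and within $\eps$ of $x^*$. The number of queries is
$$O\big(R\cdot J\cdot J^2m^{1/(2p)}/\nu\big)=O\big(J^8m^{\frac1{2q+4}+\frac1{2p}}/\eps\big),$$
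as required. \hfill$\Box$

\medskip
Let $\mathcal N_q(m,\eps)$ be the least $k$ such that, in every dimension, some $(q,\eps^4)$-method reaches distance $\eps$ on all of $\mathcal P(m,L)$ with at most $k$ queries.

\begin{cor}\label{cor}\normalfont
Fix $q\ge1$ and $L\ge4$.
\begin{itemize}
\item[(i)] The infimum of the exponents $a$ for which $\mathcal N_q(m,\eps)\le m^a\eps^{-1}\operatorname{polylog}(2m/\eps)$ holds for all $m\ge1$ and $0<\eps\le1/2$ is $1/(2q+4)$.
\item[(ii)] Let $m=\lceil\eps^{-t}\rceil$ with $t>0$ fixed, and let $\eps\to0$. If $t<2q+4$, then $\mathcal N_q(m,\eps)\le\eps^{-1-t/(2q+4)-o(1)}$. If $t>2q+4$, then $\mathcal N_q(m,\eps)=\eps^{-2+o(1)}$.
\end{itemize}
The same statements hold for deterministic methods with at most $q$ slack values in total.
\end{cor}
Proof. The upper bounds follow from Theorem \ref{thm:up} with $p$ large. For $\eps\le1/256$, apply Theorem \ref{thm:det} with $k=\lfloor(256\eps)^{-2}\rfloor$ and $\xi=\eps^4$. It gives $\mathcal N_q(m,\eps)\ge(256\eps)^{-2}$ whenever $m\ge C\eps^{-2q-4}\log(1/\eps)$. This proves (ii). Taking the smallest such $m$ and letting $\eps\to0$ shows that $a(2q+4)\ge1$ in (i). \hfill$\Box$

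\begin{remark}\normalfont
For $q=1$ the exponent is $1/6$. By Theorem \ref{thm:rand}, neither randomization nor higher derivatives lower it for the classical barrier. Each additional slack value lowers it strictly.
\end{remark}

\section{Conclusions}

For the class $\mathcal P(m,L)$ and exact barrier oracles, we determined how far the factor $\sqrt m$ in a dimension-free rate $\sqrt m/k$ can be reduced. For deterministic methods with $q$ slack values the critical exponent is $1/(2q+4)$. Such methods can improve polynomially on the rate $k^{-1/2}$ when $m$ is polynomially smaller than $k^{q+2}$, and cannot do so once $m$ exceeds a constant multiple of $k^{q+2}\log k$.

The two bounds meet at and beyond this threshold. We do not determine the exact complexity for smaller $m$, or that of randomized methods with several slack values. The algorithm relies on accurate finite differences, and we make no claim about its numerical performance.

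\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

\end{document}
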